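# Failure of canonical typicality in homogeneous random matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical typicality says that almost every pure state in an energy shell is locally thermal. Random matrix product states (MPS) were proposed as a way to base such arguments on states that can actually be prepared. We show that canonical typicality fails for the homogeneous ensemble generated sequentially by one Haar unitary, with open boundaries and no postselection, whenever the rank $\chi$ and the length $N$ are polynomially related. For any translation-invariant finite-range Hamiltonian, condition the state to lie, up to a fixed error, in a fixed window of attainable energy densities. Its space-averaged local state then approaches a mixture of the infinite-temperature state and an MPS of bounded rank, and stays away from every finite-temperature Gibbs state. For one-sided windows and small error, outside a discrete set of thresholds, we also find the leading exponent of the fraction of states in the window. It is a staircase function of the energy. The proof rests on an inequality that decouples a random channel from its own time-averaged state.

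## I. INTRODUCTION

An isolated quantum system can be in a single pure state while its parts are well described by a Gibbs ensemble. Canonical typicality [1,2] explains this by counting. All but a tiny fraction of the unit vectors in an energy shell have nearly the same reduced states as the microcanonical ensemble. For translation-invariant chains with finite-range interactions, these are the reduced states of a Gibbs state [3].

Almost none of the vectors being counted can be prepared efficiently. Garnerone, de Oliveira and Zanardi [4] therefore proposed to count matrix product states instead. They introduced an ensemble of homogeneous random MPS (RMPS) and gave a concentration bound for local observables when the rank, or bond dimension, grows faster than $N^2$. For this ensemble and close variants, later work identified the typical local state as maximally mixed [5–7] and bounded the correlation length at large local dimension [7,8]. Equilibration [9] and design properties [10] are known for site-dependent tensors.

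These results put no constraint on the energy, so they describe infinite temperature. Finite temperatures have been reached by applying a function of the Hamiltonian to an RMPS [11,12], which changes the states being counted. To our knowledge the counting question itself has remained open: among the MPS that lie in an energy shell, are most thermal?

We show that the answer is no for the homogeneous, sequentially generated ensemble without postselection, when $\chi$ grows as any fixed power of $N$. Local properties of a typical state in the shell come from a bounded number of virtual dimensions, together with a background at infinite temperature. Let $D$ be the local dimension, and let $e$ be an energy density between the ground-state and infinite-temperature values. Except at certain thresholds, the fraction of RMPS with nearly all their weight below $e$ is

$$\min(N,\chi)^{-[(D-1)r+o(1)]\chi},$$

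where $r$ is the least rank at which a translation-invariant MPS reaches below $e$. The count is thus governed by variational ground-state energies, and the thermodynamic entropy does not enter.

The closest known phenomenon is eigenstate condensation [13–15]. A Haar-random vector conditioned only on its *mean* energy is not thermal, and can acquire a macroscopic overlap with the ground state. In that setting, confining the vector to an energy shell restores thermal behavior. For RMPS we prove failure inside the shell itself.

## II. RANDOM MATRIX PRODUCT STATES

We use the sequential construction of [16] with the measure of [4]. Fix $D\ge2$. An ancilla $\mathbb C^\chi$ starts in a fixed unit vector $v$ and meets $N$ sites in turn, always through the same Haar unitary on $\mathbb C^D\otimes\mathbb C^\chi$. Each site starts in a fixed state, so only $\chi$ columns of the unitary matter. They form a Haar isometry $V=\sum_i|i\rangle\otimes A^i$, and the output is

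$$|\psi\rangle=\sum_{i_1,\dots,i_N}|i_1\cdots i_N\rangle\otimes A^{i_N}\cdots A^{i_1}v. \tag{1}$$

We keep the ancilla as a boundary site, so $\psi$ is normalized. Throughout, for some fixed $\alpha\ge1$,

$$N^{1/\alpha}\le\chi\le N^{\alpha},\qquad n\equiv\min(N,\chi). \tag{2}$$

Estimates are for large $N$ and are uniform in this range. Constants $c,C>0$ may depend on fixed parameters, but not on $N$ or $\chi$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $\lambda(X)$ for the vector of eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$.

The ancilla evolves by the channel $\mathcal E(X)=\sum_iA^iXA^{i\dagger}$, with adjoint $\mathcal E^*$. Let $V_L$ be the isometry that emits $L$ sites. For an observable $O$ on $L$ sites put $\hat O=V_L^\dagger(O\otimes\mathbb I)V_L$. The expectation of $O$ on sites $k+1,\dots,k+L$ is $\mathrm{Tr}[\mathcal E^k(vv^\dagger)\hat O]$. Up to an error of order $L\|O\|/N$, its average over positions is

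$$\omega(O)\equiv\mathrm{Tr}(\bar\rho\,\hat O),\qquad \bar\rho\equiv\frac1N\sum_{k=0}^{N-1}\mathcal E^k(vv^\dagger). \tag{3}$$

This defines a random state $\omega$ of the half-infinite chain. We compare such states through their density matrices on the first $L$ sites, setting $\mathrm{dist}(\omega,\omega')=\sum_{L\ge1}2^{-L}\|\omega_L-\omega'_L\|_1$.

Let $a:\mathbb C^r\to\mathbb C^D\otimes\mathbb C^r$ be an isometry, and let $\sigma$ be a stationary density matrix of its channel $\mathcal E_a$. Using $(a,\sigma)$ in place of $(V,\bar\rho)$ gives a translation-invariant MPS $\varphi$ of rank $r$ [17]. These states form compact sets $\mathcal M_1\subset\mathcal M_2\subset\cdots$, and $\mathcal M_1$ consists of the homogeneous pure product states.

We call $\varphi$ an *ergodic* MPS if $\sigma$ is invertible and is the only stationary state. An extreme stationary state is the only one on its support. Hence every element of $\mathcal M_r$ is a mixture of ergodic MPS of rank at most $r$.

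Let $\tau$ be the infinite-temperature state, and define the compact sets

$$\mathcal C_0=\{\tau\},\qquad \mathcal C_r=\{p\varphi+(1-p)\tau:\ \varphi\in\mathcal M_r,\ 0\le p\le1\}. \tag{4}$$

We refer to $\varphi$ as the condensate.

Finally, let $h$ be Hermitian on $\ell$ sites, shifted so that $\tau(h)=0$. Let $H=\sum_{k=0}^{N-\ell}h_k$ be the sum of its translates. For an open interval $I$, let $\Pi_I$ be the corresponding spectral projector of $H/N$. The microcanonical event is

$$\mathsf M=\{\langle\psi|\Pi_I|\psi\rangle\ge1-\epsilon\}. \tag{5}$$

If $\psi$ were uniform on the whole unit sphere, its normalized projection would be uniform in the shell, even after conditioning on $\mathsf M$. Its reduced states would then typically be microcanonical up to $O(\sqrt\epsilon)$. To see what happens for the state (1), we first need the large deviations of $\omega$.

## III. CONDENSATION IN RMPS

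We use three standard tools. The first is concentration of measure [18]. If $f(V)$ is $\Lambda$-Lipschitz for $\|\cdot\|_2$, then

$$\Pr[f\ge\mathbb Ef+t]\le\exp(-c\chi t^2/\Lambda^2). \tag{6}$$

The second concerns a $p\times q$ block $B$ of a Haar unitary of size $d\ge p+q$. Its density on the operator-norm unit ball is proportional to $\det(\mathbb I-B^\dagger B)^{d-p-q}$ [19]. On the ball of radius $1/2$, this density is at least $(3/4)^{d\min(p,q)}$ times its maximum. Comparing volumes gives, for every $q\times q$ matrix $Y>0$,

$$\Pr\big[\|BY^{1/2}\|\le t\big]\le6^{\,d\min(p,q)}\,t^{2pq}(\det Y)^{-p}. \tag{7}$$

The third is the size of nets in operator norm, for $t\le1$ [20]. The isometries $\mathbb C^q\to\mathbb C^p$ have a $t$-net of size at most $(3/t)^{2pq}$. The rank-$j$ projectors on $\mathbb C^\chi$ have one of size at most $(C/t)^{2j(\chi-j)}$.

It is convenient to replace $\bar\rho$ by a geometric average. With $z=1-1/N$, put

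$$\rho\equiv\frac1N\sum_{k\ge0}z^k\mathcal E^k(vv^\dagger)=z\,\mathcal E(\rho)+\frac{vv^\dagger}{N}. \tag{8}$$

Then

$$\bar\rho\le3\rho,\qquad A^i\rho A^{i\dagger}\le2\rho, \tag{9}$$

and $\mathcal E$ moves each of $\rho$ and $\bar\rho$ by at most $2/N$ in trace norm.

The main difficulty is that $\rho$ depends on $V$. A union bound over density matrices would cost at least $\exp(c\chi^2)$, which is far too much. The following volume argument, in the spirit of the Kac–Rice formula, pays only for the eigenvalues.

**Lemma 1 (decoupling).** *Let $\mathcal S$ be a Borel set of density matrices, invariant under unitary conjugation. Then*

$$\Pr[\rho\in\mathcal S]\le N^{C\chi}\sup_{\sigma\in\mathcal S}\Pr\Big[\|\lambda(\mathcal E(\sigma))-\lambda(\sigma)\|_1\le\frac3N\Big],$$

*where $\sigma$ is deterministic and $C$ depends only on $\alpha$.*

*Proof.* Consider $\mathcal T=1-z\mathcal E$ on the $\chi^2$-dimensional real space of Hermitian matrices. Its inverse increases the trace norm by a factor of at most $N$. Also $\mathrm{Tr}\,\mathcal E^k=\sum|\mathrm{Tr}(A^{i_k}\cdots A^{i_1})|^2\ge0$, so

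$$0<\det\mathcal T=\exp\Big(-\sum_{k\ge1}\frac{z^k}{k}\mathrm{Tr}\,\mathcal E^k\Big)\le1.$$

Put $\xi=vv^\dagger/N=\mathcal T\rho$ and $\delta=1/(5N^2)$. Let $\mathcal B_\delta$ be the trace-norm ball of radius $\delta$. The set $\mathcal T^{-1}(\xi+\mathcal B_\delta)$ has volume at least $\mathrm{vol}\,\mathcal B_\delta$ and lies in $\rho+\mathcal B_{N\delta}$. By Fubini's theorem,

$$\Pr[\rho\in\mathcal S]\,\mathrm{vol}\,\mathcal B_\delta\le\int_{\mathcal S+\mathcal B_{N\delta}}\Pr[X-\xi-z\mathcal E(X)\in\mathcal B_\delta]\,dX.$$

Put $\delta'=\delta/\chi^2$. By rounding eigenvalues, divide the domain into $N^{C\chi}$ classes within which spectra differ by at most $\delta'$ in $\ell^1$. Fix a class $\Gamma$ and a point $X_0\in\Gamma$.

Each $X\in\Gamma$ is within $\delta'$ of $WX_0W^\dagger$ for some unitary $W$, and $VW$ has the same law as $V$. The integrand is therefore at most $\Pr[X\in\xi+z\mathcal E(X_0)+\mathcal B_{\delta+\delta'}]$. Its integral over $\Gamma$ is at most $\mathrm{vol}\,\mathcal B_{\delta+\delta'}$ times the probability that this random ball meets $\Gamma$. The ratio of the volumes of the two balls is $(1+\chi^{-2})^{\chi^2}\le3$.

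Choose $\sigma\in\mathcal S$ within $N\delta$ of $X_0$. If the ball meets $\Gamma$, the spectra of $\xi+z\mathcal E(\sigma)$ and $\sigma$ differ by at most $\delta+2\delta'+2N\delta\le1/N$. Here we used $\|\lambda(X)-\lambda(X')\|_1\le\|X-X'\|_1$. Removing $\xi$ and $z$ adds at most $2/N$. ∎

A random channel spreads out a fixed input of small effective rank. The following form of this statement is proved in Appendix A.

**Lemma 2.** *There are $t,c>0$, depending only on $D$, such that for deterministic $0\le X\le\mathbb I$ with $\mathrm{Tr}X\le t^2\chi$, and for every $j$,*

$$\Pr[\lambda_j(\mathcal E(X))\ge0.9]\le\exp(-c\chi j).$$

Set $K=\max(60,t^{-2})$ and $m_0=\lceil\log^2N\rceil$. Call an event *negligible* if its probability is at most $\exp(-c\chi\log^2N)$.

**Lemma 3.** *The event $\lambda_{m_0}(\rho)\ge K/n$ is negligible.*

*Proof.* Put $s=K/n$. Fix a density matrix $\sigma$ with $\lambda_{m_0}(\sigma)\ge s$, and let $\sigma'=\min(\sigma,s)$. The function $G(X)=\mathrm{Tr}\min(X,0.9s)$ is increasing in $X$ and 1-Lipschitz in $\lambda(X)$. If $\|\lambda(\mathcal E(\sigma))-\lambda(\sigma)\|_1\le3/N$, then

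$$G(\sigma)+3/N\ge G(\mathcal E(\sigma'))=\mathrm{Tr}\,\sigma'-\mathrm{Tr}(\mathcal E(\sigma')-0.9s)_+ .$$

Since $\mathrm{Tr}\,\sigma'-G(\sigma)\ge m_0s/10$, the last trace is at least $m_0s/20$. As $\mathcal E(\sigma')\le Ds\,\mathbb I$, at least $m_0/(20D)$ eigenvalues of $\mathcal E(\sigma'/s)$ exceed $0.9$. This is negligible by Lemma 2, because $\mathrm{Tr}(\sigma'/s)\le n/K\le t^2\chi$. It remains negligible after multiplication by the factor $N^{C\chi}$ of Lemma 1. ∎

With so few large eigenvalues, we can afford a net over their eigenvectors. Adapting its precision to the eigenvalues gives the sharp exponent.

**Lemma 4.** *For fixed $r\ge1$ and $0<b<1$,*

$$\Pr[\lambda_r(\rho)\ge n^{-b}]\le n^{-[(D-1)r(1-b)-o(1)]\chi}.$$

*Proof.* Suppose that $\lambda_r(\rho)\ge n^{-b}$. By Lemma 3 we may also assume $\lambda_{m_0}(\rho)<K/n$. Let $m(s)$ count the eigenvalues above $s$, and put $F(s)=\sum_j\log_+(\lambda_j/s)$. Consider thresholds with

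$$0\le\log(sn/K)\le(\log N)^{3/4}.$$

In this range $r(1-b-o(1))\log n\le F(s)\le m_0\log n$, and $dF/d\log s=-m(s)$ almost everywhere. Some $s$ in the range must satisfy

$$m\equiv m(s)\le F(s)/\sqrt{\log N}. \tag{10}$$

Otherwise $F$ would fall below $m_0\log n\,\exp[-(\log N)^{1/4}]=o(1)$.

Let $\Phi$ be the $\chi\times m$ isometry of the top eigenvectors. Round each $\lambda_j/s$, for $j\le m$, up to a power of two, and let $Y$ be the resulting diagonal matrix. Then $Y\ge\mathbb I$ and $\log\det Y\ge F(s)$. For each $A=A^i$, Eq. (9) gives

$$A\Phi Y\Phi^\dagger A^\dagger\le4\rho/s\le4\,(\Phi Y\Phi^\dagger+\mathbb I-\Phi\Phi^\dagger).$$

With $a=\Phi^\dagger A\Phi$, the two diagonal blocks imply

$$\|Y^{-1/2}aY^{1/2}\|\le2,\qquad\|(\mathbb I-\Phi\Phi^\dagger)A\Phi Y^{1/2}\|\le2. \tag{11}$$

For fixed $Y$, the $\chi\times m$ isometries have a 1-net of size at most $3^{2m\chi}(\det Y)^\chi$ in the norm $Z\mapsto\|ZY^{1/2}\|$. Indeed, the unit ball of this norm lies in the operator-norm unit ball and has relative volume $(\det Y)^{-\chi}$. If $\Phi_0$ is a net point within distance 1 of $\Phi$, then

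$$A\Phi_0-\Phi_0a=(\mathbb I-\Phi\Phi^\dagger)A\Phi+A(\Phi_0-\Phi)-(\Phi_0-\Phi)a$$

has weighted norm at most $2+1+2$, by (11).

Thus $B=[\mathbb I\otimes(\mathbb I-\Phi_0\Phi_0^\dagger)]V\Phi_0$ satisfies $\|BY^{1/2}\|\le5\sqrt D$. For fixed $\Phi_0$, this is a $D(\chi-m)\times m$ block of a Haar unitary. By (7), the probability summed over the net is at most

$$C^{m\chi}(\det Y)^{\chi-D(\chi-m)}\le(\det Y)^{-[D-1-o(1)]\chi},$$

where we used (10) and $m<m_0$. There are at most $m_0(C\log N)^{m_0}=\exp[o(\chi)]$ choices of $m$ and $Y$. The lower bound on $F(s)$ completes the proof. ∎

To identify the contribution of the small eigenvalues we need one more fact, also proved in Appendix A.

**Lemma 5.** *Fix a local Hermitian $O$ with $\tau(O)=0$, and $\theta>0$. There is a fixed $q$ such that, outside a negligible event, $\mathcal E^{*q}(\hat O)$ has at most $2m_0$ eigenvalues outside $[-\theta,\theta]$.*

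**Theorem 1.** *For the ensemble (1) under the scaling (2), and for fixed $r\ge0$ and $\eta>0$,*

$$\Pr[\mathrm{dist}(\omega,\mathcal C_r)\ge\eta]\le n^{-[(D-1)(r+1)-o(1)]\chi}.$$

*Proof.* Choose $\theta>0$ and finitely many traceless local observables so that two states agreeing within $2\theta$ on all of them are at distance less than $\eta$. Fix $0<b<1$. Suppose that $\lambda_{r+1}(\rho)<n^{-b}$ and that the conclusion of Lemma 5 holds for these observables. We show that then $\mathrm{dist}(\omega,\mathcal C_r)<\eta$ for large $N$. The theorem follows from Lemma 4, since $b$ is arbitrary.

Assume there is a sequence of counterexamples with $N\to\infty$. Pass to a subsequence on which the top $r$ eigenvalues of $\bar\rho$ converge, and let $r'$ of the limits be nonzero. Write $\bar\rho=\Phi\Lambda\Phi^\dagger+\rho'$, where $\Lambda$ contains the top $r'$ eigenvalues and $\Phi$ their eigenvectors. Since $\lambda_{r+1}(\bar\rho)\le3n^{-b}$, any $2m_0$ eigenvalues of $\rho'$ have sum $o(1)$.

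We have $\mathcal E(\Phi\Lambda\Phi^\dagger)\le\bar\rho+(2/N)\mathbb I$. Compressing to the complement of the range of $\Phi$ gives $\|(\mathbb I-\Phi\Phi^\dagger)A^i\Phi\|\to0$. Along a further subsequence, the matrices $\Phi^\dagger A^i\Phi$ therefore converge to the blocks of an isometry $a$.

Compressing to the range of $\Phi$ gives $\mathcal E_a(\Lambda)\le\Lambda$ in the limit. Equality holds because the traces agree. Consequently

$$\mathrm{Tr}(\Phi\Lambda\Phi^\dagger\hat O)\to p\,\varphi(O),$$

with $\varphi\in\mathcal M_{r'}$ and $p=\lim\mathrm{Tr}\Lambda$. If $r'=0$, this term is absent.

Both $\bar\rho$ and $\Phi\Lambda\Phi^\dagger$ are stationary up to $o(1)$ in trace norm, so $\rho'$ is too. For each chosen observable,

$$|\mathrm{Tr}(\rho'\hat O)|=|\mathrm{Tr}(\rho'\mathcal E^{*q}(\hat O))|+o(1)\le\theta+o(1),$$

because $\rho'$ has weight $o(1)$ on the exceptional eigenvectors. Hence $\omega$ is eventually within $\eta$ of $p\varphi+(1-p)\tau$, a contradiction. ∎

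For $r=0$, Theorem 1 says that $\omega$ concentrates at $\tau$ for every power-law growth of $\chi$. For higher $r$, it says that each dimension of a condensate costs at least a factor $n^{-(D-1)\chi}$, to leading order in the exponent. Appendices B and C prove that this cost is attained.

**Theorem 2.** *Under the same assumptions, for every fixed ergodic MPS $\varphi$ of rank $r$ and every $\eta>0$,*

$$\Pr[\mathrm{dist}(\omega,\varphi)<\eta]\ge n^{-[(D-1)r+o(1)]\chi}.$$

The mechanism is an almost invariant $r$-dimensional subspace of the ancilla. Limiting the leakage from a given subspace to about $1/n$ per step costs $n^{-Dr\chi}$. The freedom to choose the subspace returns a factor $n^{r\chi}$.

## IV. MICROCANONICAL RESULTS

Let $e_r$ be the minimum of $\varphi(h)$ over $\varphi\in\mathcal C_r$, so that $0=e_0\ge e_1\ge\cdots$. When $e_r<0$, it is the variational ground-state energy density at rank $r$.

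**Theorem 3.** *Consider the ensemble (1) under the scaling (2). Fix $h$ with $\tau(h)=0$, a number $0<\epsilon<1$, and an open interval $I$ containing the energy density of some translation-invariant state. Let $R$ be the least rank of an ergodic MPS $\varphi$ with $\varphi(h)\in I$.*

*(a) $R$ is finite, and for every $\eta>0$,*

$$\Pr[\mathrm{dist}(\omega,\mathcal C_R)\ge\eta\mid\mathsf M]\le n^{-[D-1-o(1)]\chi}.$$

*(b) Let $\omega_\beta\ne\tau$ be the Gibbs state, at finite inverse temperature $\beta$, of any translation-invariant finite-range Hamiltonian. For some $\eta>0$, the same bound holds for $\Pr[\mathrm{dist}(\omega,\omega_\beta)\le\eta\mid\mathsf M]$.*

*(c) If $I=(-\infty,e)$ with $e_r<e<e_{r-1}$, and $2\epsilon\|h\|<e_{r-1}-e$, then $R=r$ and*

$$\Pr[\mathsf M]=n^{-[(D-1)r+o(1)]\chi}.$$

*Proof.* (a) Put $G_L=L^{-1}\sum_{k<L}h_k$. Let $e'\in I$ be the energy density of a translation-invariant state. Some unit vector on $L+\ell-1$ sites gives $G_L$ the expectation $e'$. Repeat this vector periodically and average over shifts. The result is an MPS of finite rank. It is extreme among translation-invariant states, so it is an ergodic MPS. Its energy density is $e'+O(1/L)$, and therefore $R$ is finite.

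Now let $\varphi$ be ergodic of rank $R$ with $u=\varphi(h)\in I$. The Cesàro means of $\mathcal E_a^k$ converge to the map $X\mapsto\sigma\,\mathrm{Tr}X$. Hence $\varphi((G_L-u)^2)\to0$ as $L\to\infty$.

For fixed $L$, the operator $H/N$ differs by $o(1)$ in norm from the average of the translates of $G_L$. Operator convexity of the square gives

$$\langle\psi|(H/N-u)^2|\psi\rangle\le\omega((G_L-u)^2)+o(1).$$

By Chebyshev's inequality, $\mathsf M$ holds whenever $\omega$ lies in a sufficiently small fixed neighborhood of $\varphi$. Theorem 2 gives $\Pr[\mathsf M]\ge n^{-[(D-1)R+o(1)]\chi}$. Dividing the bound of Theorem 1 by this proves (a).

(b) In one dimension $\omega_\beta$ is unique and clustering [21], hence extreme among translation-invariant states. Its local density matrices are invertible. If $\omega_\beta$ belonged to $\mathcal C_R$, extremality and $\omega_\beta\ne\tau$ would put it in $\mathcal M_R$. This is impossible, since density matrices of intervals then have rank at most $R^2$. So $\omega_\beta$ is at positive distance from $\mathcal C_R$, and (a) applies.

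(c) The value $e_r$ is attained by an ergodic MPS of rank at most $r$, and no smaller rank reaches below $e$. Thus $R=r$, and the lower bound was proved in (a). On $\mathsf M$ we have

$$\omega(h)\le e+2\epsilon\|h\|+o(1). \tag{12}$$

This keeps $\omega$ a fixed distance from $\mathcal C_{r-1}$, so Theorem 1 gives the upper bound. ∎

If $0$ is not in the closure of $I$, canonical typicality predicts a Gibbs state different from $\tau$. Part (b) rules out that prediction for every such window.

Even concentration can fail. For the spin-1/2 Heisenberg ferromagnet $h=-\vec\sigma\cdot\vec\sigma$, take $I=(-\infty,e)$ with $-1<e<0$ and $6\epsilon<|e|$. Here $R=1$. A state in $\mathcal C_1$ has energy density $-p$ and magnetization of length $p$. By (12), the magnetization $\omega(\vec\sigma)$ typically has length at least $|e|-6\epsilon-o(1)$. Its direction is uniform, since both the measure and $\mathsf M$ are rotation invariant. Therefore

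$$\mathrm{Var}[\omega(\sigma_x)\mid\mathsf M]\ge\tfrac13(|e|-6\epsilon)^2-o(1),$$

whereas the thermal magnetization vanishes.

When $\chi\ge N$ and only the mean energy is constrained, we can also determine which condensate is selected on the first step of the staircase.

**Theorem 4.** *For the ensemble (1), assume (2), $\chi\ge N$, $\tau(h)=0$ and $e_1<e<0$. Conditioned on $\omega(h)\le e$, the distance from $\omega$ to the set*

$$\Big\{\frac e{e_1}\varphi+\Big(1-\frac e{e_1}\Big)\tau:\ \varphi\in\mathcal M_1,\ \varphi(h)=e_1\Big\}$$

*tends to zero in probability.*

*Proof.* Put $f(V)=\omega(h)$ and $f_*(V)=\min_{w\in U(D)}f((w\otimes\mathbb I)V)$. The unitary $w$ rotates every site, so $f_*$ is a continuous function of $\omega$. On $\mathcal C_1$ it equals $pe_1$. Theorems 1 and 2 show that $\omega$ approaches $\mathcal C_1$ under the conditioning. Since $f_*\le f\le e$, compactness reduces the claim to showing $\Pr[f_*\le e-2t\mid f\le e]\to0$ for each $t>0$.

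Averaging over $w$, and keeping only a neighborhood of the minimizer, gives $\Pr[f\le e]\ge c_t\Pr[f_*\le e-t]$ with $c_t>0$ independent of $N$. We may assume the last probability is nonzero. Write it as $\mathcal N(-x)$, where $\mathcal N$ is the standard normal distribution function. Theorem 1 with $r=0$ gives $x\ge c\sqrt{\chi\log N}$.

Realize $V$ as $\chi$ columns of a Haar element of $SU(D\chi)$, whose Ricci curvature is at least $c\chi$. Gaussian isoperimetry [22] says that the $s$-neighborhood of a set of measure $\mathcal N(y)$ has measure at least $\mathcal N(y+c\sqrt\chi\,s)$. The function $f_*$ is $CN$-Lipschitz, because $\|V_k-V_k'\|\le k\|V-V'\|$. Hence

$$\Pr[f_*\le e-2t]\le\mathcal N(-x-ct\sqrt\chi/N)\le\mathcal N(-x)\exp\big(-ct\chi\sqrt{\log N}/N\big).$$

The last factor tends to zero when $\chi\ge N$. ∎

For the paramagnet $h=\sigma_z$, the limit in Theorem 4 is unique. It is the fully polarized state with weight $|e|$, mixed with $\tau$. The correlation $\langle\sigma_z\sigma_z\rangle$ then tends to $|e|$ at every fixed nonzero distance, while its thermal value is $e^2$.

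## V. CONCLUSIONS

For homogeneous sequentially generated RMPS of polynomial rank, typicality at infinite temperature does not extend to energy shells. MPS of sufficiently large rank can approximate any Gibbs state locally. Under the Haar measure they are outnumbered by states that meet the energy constraint with a condensate of bounded rank.

The conclusion concerns this measure. We have not treated periodic or postselected boundaries, site-dependent unitaries, or the Fubini–Study measure of [23], which gives more weight to large entanglement. Outside the setting of Theorem 4, we have also not determined which elements of $\mathcal C_R$ are selected. Whether some other natural measure on MPS, chosen independently of the Hamiltonian, yields Gibbs states by conditioning remains open.

**APPENDIX A.** *Proof of Lemma 2.* We compare with Gaussian matrices through the polar decomposition, a device of Pisier also used in [7]. We have $X\le P+t\mathbb I$ for a projector $P$ of rank $\lceil t\chi\rceil$. Since $\mathcal E(\mathbb I)\le D\mathbb I$, for small $t$ the event implies $\lambda_j(\mathcal E(P))\ge0.85$.

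Let $f(V)=\max_Q\|(\mathbb I\otimes Q)VP\|_2$, over projectors $Q$ of rank $j$. This function is 1-Lipschitz, and $f^2$ is the sum of the top $j$ eigenvalues of $\mathcal E(P)$. Thus $f\le\sqrt j\,\|\mathcal R(V)\|$, where the block row $\mathcal R(V)=[A^1P\ \cdots\ A^DP]$ is linear in $V$.

Let $G$ be a $D\chi\times\chi$ complex Gaussian matrix with entries of variance $1/(D\chi)$. Then $G=V|G|$ with independent factors, and $\mathbb E|G|=\kappa\mathbb I$. The expected normalized traces of $|G|^2$ and $|G|^4$ are $1$ and $1+1/D$. Hölder's inequality gives $\kappa\ge(1+1/D)^{-1/2}$. By Jensen's inequality and the asymptotic norm of a rectangular Gaussian matrix [20],

$$\kappa\,\mathbb E\|\mathcal R(V)\|\le\mathbb E\|\mathcal R(G)\|=D^{-1/2}+\sqrt t+o(1).$$

Since $(1+1/D)/D\le3/4$, we get $\mathbb Ef\le\sqrt{0.8j}$ for small $t$. The event requires $f\ge\sqrt{0.85j}$, so (6) applies. ∎

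*Proof of Lemma 5.* The matrix $X_q=\mathcal E^{*q}(\hat O)$ is a corner of a fixed polynomial in a Haar unitary, its adjoint, and the matrix units $|i\rangle\langle j|\otimes\mathbb I$. By strong asymptotic freeness [24], the traces and norms of such polynomials converge almost surely to those of their free limits. Thus the spectral distribution of $X_q$ converges to a law $\mu_q$, and $\|X_q\|\to\max\{|x|:x\in\mathrm{supp}\,\mu_q\}$.

To find $\mu_q$, replace $V$ by $VW$, with $W$ an independent Haar unitary. Setting $A^i_{(k)}=W^{-k}A^iW^k$, we have

$$(A^{i_k}W)\cdots(A^{i_1}W)=W^kA^{i_k}_{(k)}\cdots A^{i_1}_{(1)}.$$

The prefactor cancels in $X_q$. Conjugates of a family by distinct powers of a free Haar unitary are free. Hence $\mu_q$ is the same as it would be with independent isometries at different sites.

In that model $\mu_0$ has mean $\tau(O)=0$, and $\mu_{q+1}$ is the compression of $\mu_q$ by a free projection of trace $1/D$. Such a compression multiplies the $j$th free cumulant by $D^{1-j}$ [25]. The $j$th free cumulant of $\mu_0$ has modulus at most $(16\|O\|)^j$. That of $\mu_q$ is therefore at most $(16\|O\|D^{-q/2})^j$ in modulus. Summing over at most $4^j$ noncrossing partitions bounds the moments, and shows that $\mu_q$ is supported in $|x|\le64\|O\|D^{-q/2}$.

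Fix $q$ so that $\mathbb E\|X_q\|\le\theta/2$ for large $\chi$. The map $V\mapsto X_q$ is $C$-Lipschitz for $\|\cdot\|_2$. The mean of the top $m_0$ eigenvalues of $\pm X_q$ is then $C/\sqrt{m_0}$-Lipschitz. By (6), it exceeds $\theta$ only on a negligible event. ∎

**APPENDIX B.** We prove Theorem 2, leaving one step for long chains to Appendix C. Let $(a,\sigma)$ generate $\varphi$. Fix a small $\gamma>0$ and $0<b<1/(3r+1)$, and put $\delta=n^{-1/2-b}$.

For matrices with $r$ columns, use the inner product $\langle Z,Z'\rangle=\mathrm{Tr}(\sigma Z^\dagger Z')$. Its norm satisfies $|Z|\le\|Z\|\le C|Z|$. On $\chi\times r$ matrices define

$$\Delta(Z)=VZ-(\mathbb I\otimes Z)a,\qquad\mathcal L(Z)=V^\dagger(\mathbb I\otimes Z)a.$$

Stationarity of $\sigma$ gives $|(\mathbb I\otimes Z)a|=|Z|$. Hence $\mathcal L$ is a contraction, and

$$|\Delta(Z)|^2=2\,\mathrm{Re}\langle Z,(1-\mathcal L)Z\rangle. \tag{13}$$

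Let $j_0$ be a fixed integer, to be chosen in Appendix C, and let $g>0$. Call an isometry $\Phi:\mathbb C^r\to\mathbb C^\chi$, with $P=\Phi\Phi^\dagger$, a *trap* if:

- (T1) $\|\Delta(\Phi)\|\le\delta$ and $\|(\mathbb I-P)v\|\le\gamma$.
- (T2) $|\Delta(Z)|\ge g|Z|$ whenever $\langle\Phi,Z\rangle=0$.
- (T3) $\|(\mathbb I-aa^\dagger)(\mathbb I\otimes\Phi^\dagger)V\|\ge g$.
- (T4) $\|(\mathbb I\otimes Q)V(\mathbb I-P-Q)\|\ge g$ for all projectors $Q$ with $QP=0$ and $1\le\mathrm{rank}\,Q\le j_0$.

*Existence of a trap.* We claim that, for small fixed $g$,

$$\Pr[\text{a trap exists}]\ge n^{-[(D-1)r(1+2b)+o(1)]\chi}. \tag{14}$$

Fix $\Phi$, and condition on a value of $V\Phi$ satisfying (T1). The restriction of $V$ to the range of $\mathbb I-P$ is then a Haar isometry into $\mathcal K=(\mathrm{ran}\,V\Phi)^\perp$, which has dimension $D\chi-r$. We show that (T2)–(T4) have conditional probability tending to one. In these three estimates $C$ is independent of $g$.

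If (T2) fails, take a violating $Z$ with $|Z|=1$. Since $V$ is an isometry, both $\Phi^\dagger Z$ and $Z^\dagger Z$ are fixed by $\mathcal E_a^*$ up to $O(g+\delta)$. By ergodicity, the fixed points of $\mathcal E_a^*$ are scalars. Taking traces against $\sigma$ shows that these matrices are within $Cg$ of $0$ and $\mathbb I$, respectively.

So there is an isometry $\Phi'$ with $P\Phi'=0$ and $\|\Delta(\Phi')\|\le Cg$, and we may take it from a $g$-net. For fixed $\Phi'$, choose $D\chi-(D+1)r$ dimensions of $\mathcal K$ orthogonal to $\mathbb C^D\otimes\mathrm{ran}\,\Phi'$. The corresponding block of $V\Phi'$ has norm at most $Cg$. By (7) and the net bound, the total probability is at most $(Cg)^{2(D-1)r\chi}g^{-C}$, which tends to zero for small $g$.

For (T3), take a unit vector $x\perp\mathrm{ran}\,a$. The vector $(\mathbb I\otimes\Phi)x$ is within $O(\delta)$ of a unit vector $x'\in\mathcal K$. The beta variable $\|V^\dagger x'\|^2$ tends to $1/D$ in probability, which suffices.

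For (T4), fix $Q$ of rank $j$. The space $\mathbb C^D\otimes\mathrm{ran}\,Q$ is within $O(\delta)$ of a $Dj$-dimensional subspace of $\mathcal K$. A violation near $Q$ forces a $Dj\times(\chi-r-j)$ block to have norm at most $Cg$. Summing (7) over a $g$-net gives at most $(Cg)^{2(D-1)j\chi}g^{-C}$, which again tends to zero.

Now fix $g$, and let $\nu$ be the uniform measure on isometries $\Phi$. By homogeneity and the net bound, the second part of (T1) has $\nu$-measure at least $(\gamma/3)^{2\chi}$. For each $\Phi$, the first part has probability at least $(\delta/3)^{2Dr\chi}$. Therefore

$$\mathbb E\,\nu(\text{traps})\ge C^{-\chi}\delta^{2Dr\chi}.$$

If $\Phi$ and $\Phi'$ are both traps, applying (T2) to $\Phi'-\langle\Phi,\Phi'\rangle\Phi$ gives $\|(\mathbb I-P)\Phi'\|\le C\delta$. By (7), $\nu(\text{traps})\le C^\chi\delta^{2r(\chi-r)}$ for every $V$. Dividing the two bounds proves (14).

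*Dynamics near a trap.* Let $\Phi$ be a trap. Relative to $\mathbb C\Phi\oplus\Phi^\perp$, write

$$\mathcal L=\begin{pmatrix}\mu&y^\dagger\\x&\mathcal L'\end{pmatrix}.$$

By (13), $\mathrm{Re}\,\mu\ge1-\delta^2/2$ and $\mathrm{Re}\,\mathcal L'\le1-g^2/2$. Contractivity gives $|x|,|y|,|1-\mu|\le\delta$. For $|\zeta-1|\le g^2/4$, the inverse of $\zeta-\mathcal L'$ has norm at most $4/g^2$. The map $\zeta\mapsto\mu+y^\dagger(\zeta-\mathcal L')^{-1}x$ therefore preserves the disc $|\zeta-\mu|\le4\delta^2/g^2$, and has a fixed point $\zeta$ there.

Then $Z=\Phi+(\zeta-\mathcal L')^{-1}x$ satisfies

$$\mathcal LZ=\zeta Z,\qquad Z=\Phi+O(\delta),\qquad\zeta=1+O(\delta),\qquad|\zeta|\ge1-C\delta^2.$$

Put $J=(\mathbb I-aa^\dagger)(\mathbb I\otimes Z^\dagger)V$. Since $a^\dagger J=0$,

$$V^\dagger(\mathbb I\otimes Z)=\zeta Za^\dagger+J^\dagger,\qquad\mathcal E^*(ZZ^\dagger)=|\zeta|^2ZZ^\dagger+J^\dagger J. \tag{15}$$

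For any density matrix $\rho'$, the second identity gives

$$\mathrm{Tr}(J\rho'J^\dagger)\le C\big(\|\mathcal E(\rho')-\rho'\|_1+\delta^2\big). \tag{16}$$

Suppose the right side is $o(1)$. Then $\|\rho'J^\dagger\|=o(1)$, and the first identity in (15) gives $\rho'Z=\sum_iA^i\rho'Za^{i\dagger}+o(1)$. Put $W=\rho'Z\sigma^{-1}$. Multiplying by $W^\dagger$ and taking the trace yields

$$|W|^2=\langle(\mathbb I\otimes W)a,VW\rangle+o(1).$$

Thus $|\Delta(W)|=o(1)$. By (T1) and (T2), $W=\langle\Phi,W\rangle\Phi+o(1)$, which means

$$\rho'\Phi=p\,\Phi\sigma+o(1),\qquad p=\mathrm{Tr}(P\rho'). \tag{17}$$

Apply this to $\bar\rho$. Together with (T1) and (9), it gives

$$\mathrm{dist}(\omega,\varphi)\le2[1-\mathrm{Tr}(P\bar\rho)]+o(1)\le6[1-\mathrm{Tr}(P\rho)]+o(1).$$

Let $\rho_T$ be the state (8) with $T$ in place of $N$, and put $u(T)=1-\mathrm{Tr}(P\rho_T)$. Since $\gamma$ and $b$ can be arbitrarily small, Theorem 2 follows if $u(N)\le2\gamma^2$ on an event whose probability obeys the bound (14).

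By (15), $\mathrm{Tr}[ZZ^\dagger\mathcal E^k(vv^\dagger)]\ge|\zeta|^{2k}\|Z^\dagger v\|^2$. Averaging over $k$ gives

$$u(T)\le\gamma^2+C(\delta+T\delta^2). \tag{18}$$

This finishes the proof when $N\le n^{1+b}$.

**APPENDIX C.** It remains to treat $N>\chi^{1+b}$, where $n=\chi$. Here we must show that weight leaving the trap returns to it. Lemmas 1, 3 and 4 apply uniformly to $\rho_T$ for integers $\chi^{1+b}\le T\le N$. Put $\kappa=\gamma^2/(2K)$. We exclude the following events for all these $T$:

- (i) $\lambda_{r+1}(\rho_T)\ge\chi^{-b}$.
- (ii) $\lambda_{m_0}(\rho_T)\ge K/\chi$.
- (iii) $\lambda_{\lceil\kappa\chi\rceil}(\rho_T)\ge\kappa/\chi$ and $\lambda_{\chi-j_0}(\rho_T)\le\chi^{-1-b/2}$.

The first two have total probability much smaller than the bound (14), because $(r+1)(1-b)>r(1+2b)$. We now show the same for (iii), when $j_0$ is large.

Fix a density matrix $X$ whose spectrum satisfies (iii). Set $k_0=\lceil\kappa\chi\rceil$ and $k_{i+1}=\min(\lceil1.1k_i\rceil,\chi-j_0)$. This sequence reaches $\chi-j_0$ in a number of steps bounded in terms of $\kappa$. Put $s_i=\max(\lambda_{k_i}(X),\chi^{-1-b/2})$. Some step has $s_{i+1}\le\chi^{-2b'}s_i$, where $b'>0$ depends only on $b$ and $\kappa$. Write $k=k_i$, $k'=k_{i+1}$ and $t=\chi^{-b'}$. Then $X\ge s_iP_k$, where $P_k$ projects onto the top $k$ eigenvectors of $X$.

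If the spectra of $\mathcal E(X)$ and $X$ differ by at most $3/T$, then $\lambda_{k'}(\mathcal E(X))\le2s_{i+1}$. Some projector $Q$ of rank $\chi-k'$ therefore satisfies $\|(\mathbb I\otimes Q)VP_k\|\le Ct$. By (7) and a $t$-net of projectors, the probability of this is at most

$$\big[C^\chi\,t^{2(Dk-k')}\big]^{\chi-k'}\le\chi^{-cj_0\chi}.$$

We used $Dk-k'\ge0.8\kappa\chi$, and $c$ does not depend on $j_0$. For large fixed $j_0$, this bound remains much smaller than (14) after applying Lemma 1 and summing over $T$.

Now suppose that a trap exists, none of (i)–(iii) occurs, and $u(N)>2\gamma^2$. By (18), $u(\lceil\chi^{1+b}\rceil)\le\gamma^2+o(1)$. Comparing the geometric weights gives $\|\rho_{T+1}-\rho_T\|_1\le2/T$. Hence $u(T)=2\gamma^2+o(1)$ for some $T$ in our range.

At this $T$, Eq. (17) gives, in trace norm,

$$\rho_T=(1-2\gamma^2)\Phi\sigma\Phi^\dagger+(\mathbb I-P)\rho_T(\mathbb I-P)+o(1).$$

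The first term has $r$ eigenvalues bounded away from zero. Since (i) fails, the second has operator norm $o(1)$. Thus $\sum_{j>r}\lambda_j(\rho_T)=2\gamma^2+o(1)$.

The indices $r<j<m_0$ contribute $o(1)$ to this sum. Eigenvalues below $\gamma^2/\chi$ contribute at most $\gamma^2$. Since (ii) fails, at least $\lceil\kappa\chi\rceil$ eigenvalues are therefore at least $\kappa/\chi$. Since (iii) fails,

$$\lambda_{\chi-j_0}(\rho_T)>\chi^{-1-b/2}.$$

On the other hand, (T3) gives $\|J\|\ge g/2$. By (16),

$$\lambda_\chi(\rho_T)\le C\chi^{-1-b}.$$

There is consequently some $1\le j\le j_0$ with $\lambda_{\chi-j}>0$ and $\lambda_{\chi-j+1}/\lambda_{\chi-j}=o(1)$. Let $Q$ project onto the bottom $j$ eigenvectors of $\rho_T$. By (9),

$$\|QA^i(\mathbb I-Q)\|^2\le2\lambda_{\chi-j+1}/\lambda_{\chi-j}=o(1).$$

Also $\|Q\rho_T\|=o(1)$, so (17) gives $\|Q\Phi\|=o(1)$. Changing $Q$ by $o(1)$ produces a projector of the same rank that is orthogonal to $P$ and violates (T4). This contradiction proves $u(N)\le2\gamma^2$ and completes the proof of Theorem 2. ∎
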